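\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\fml}[1]{\mathcal{#1}}
\newcommand{\php}{\mathrm{PHP}}
\newcommand{\amo}{\textsf{AtMost1}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\Ex}{\mathbb{E}}

\title{On the Price of Compact Encodings in Dual-Rail MaxSAT Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The dual-rail reduction from SAT to Horn MaxSAT gives MaxSAT resolution
polynomial size refutations of pigeonhole formulas whose \amo{} constraints are
encoded pairwise. This paper asks how far the encoding of these constraints can
be compressed before the short refutations disappear. Consider $m$ holes, all
using one arbitrary CNF encoding with at most $a=o(m/\log m)$ auxiliary
variables. The least number of clauses in such an encoding that retains
polynomial size refutations is shown to be $\Theta(m^2/(a+1))$. With the standard
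bitwise encoding, refutations require size $2^{\Omega(m)}$. These results concern
the original reduction, which has one copy of each soft clause. The paper also
shows that the number of copies defines a strict hierarchy: for every fixed $w$,
there are pigeonhole formulas that require size $2^{\Omega(m)}$ with $w$ copies,
and are refuted in $O(m^2)$ steps with $w+1$ copies.
\end{abstract}

\section{Introduction}\label{sec:intro}

Pigeonhole formulas are hard for resolution~\cite{haken}, and so for clause
learning SAT solvers. A solver can escape this bound by recognizing the \amo{}
constraints in its input, but recognition depends on how the constraints were
written as clauses. Ignatiev, Morgado and Marques-Silva~\cite{imm} proposed a
different remedy. They reduce SAT to Horn MaxSAT with a dual-rail encoding, and
show that MaxSAT resolution and core-guided algorithms then have polynomial size
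refutations of the pigeonhole formulas. Their proofs treat the pairwise encoding
of \amo{}, and their experiments add the sequential counter. A footnote states
that a similar argument works for every encoding. This would be a significant
advantage over recognizing constraints.

This paper asks which encodings actually retain the short MaxSAT resolution
proofs. The sequential counter does, but no encoding that is economical in both
variables and clauses does. The reason is that the reduction allows a variable to
stay unassigned, at unit cost. In a compact encoding, a few unassigned auxiliary
variables let many pigeons into one hole. The main theorem
(Theorem~\ref{thm:main}) turns this observation into a lower bound on all
refutations. Suppose that a constant fraction of the pigeons can be split into
groups of size $t$, each of which fits into one hole at cost at most
$\lambda(t-1)$, for a constant $\lambda<1$. Then refutations for $m$ holes have
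size $2^{\Omega(m/t)}/O(m)$. The condition on $\lambda$ is sharp, since the
sequential counter has such groups with $\lambda=1$.

The theorem has three consequences. In each of them, all holes use the same
encoding.
\begin{enumerate}
\item Among encodings with at most $a=o(m/\log m)$ auxiliary variables, the least
number of clauses compatible with polynomial size refutations is
$\Theta(m^2/(a+1))$ (Theorem~\ref{thm:tradeoff}).
\item The bitwise encoding requires size $2^{\Omega(m)}$. So does the product
encoding with pairwise or sequential row and column constraints
(Theorem~\ref{thm:concrete}).
\item If every soft clause is repeated $w$ times, instead of once as in the first
two items, then the power of the proof system grows strictly with $w$. For each
fixed $w$, one more copy can reduce the size from $2^{\Omega(m)}$ to polynomial
(Theorem~\ref{thm:hierarchy}).
\end{enumerate}
The lower bounds are for MaxSAT resolution. None is claimed for core-guided
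algorithms.

Section~\ref{sec:prelim} fixes the notation and reviews earlier work.
Section~\ref{sec:overload} defines the cost of putting several pigeons in one
hole. Section~\ref{sec:lower} proves the main theorem, and
Section~\ref{sec:encodings} derives its consequences, together with the upper
bounds. Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}

There are $m$ holes and $n=m+1$ pigeons throughout. The falling factorial
$z(z-1)\cdots(z-k+1)$ is written $(z)_k$, and $[\,\cdot\,]$ is the indicator of a
condition.

\subsection{Encodings of the Pigeonhole Principle}

An \emph{encoding} of \amo{} is a CNF formula $\fml{E}$, over inputs
$x_1,\dots,x_n$ and auxiliary variables, such that an assignment to the inputs
extends to a model exactly when it sets at most one input to 1. No propagation
property is assumed. The formula $\php(\fml{E})$ has the clause
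$(x_{i1}\lor\dots\lor x_{im})$ for each pigeon $i$. For each hole $j$ it has a
copy of $\fml{E}$, with inputs $x_{1j},\dots,x_{nj}$ and its own auxiliary
variables. The following encodings are used.
\begin{itemize}
\item The \emph{pairwise} encoding has all clauses $(\neg x_i\lor\neg x_k)$,
$i<k$.
\item The \emph{bitwise} encoding~\cite{frisch} has $\lceil\log_2 n\rceil$
auxiliary bits. The code of $x_i$ is the binary expansion of $i-1$. For each bit
$z$, there is a clause $(\neg x_i\lor z)$ or $(\neg x_i\lor\neg z)$, as the code
prescribes.
\item The \emph{sequential counter}~\cite{sinz} has auxiliary variables
$y_1,\dots,y_{n-1}$, and the clauses $(\neg x_i\lor y_i)$,
$(\neg x_i\lor\neg y_{i-1})$ and $(\neg y_{i-1}\lor y_i)$ whenever the indices
are in range.
\item The \emph{product} encoding~\cite{chen} writes the inputs row by row in a
grid with $\lceil\sqrt n\rceil$ columns. Each input implies a variable for its
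row and a variable for its column. One \amo{} constraint is imposed on the row
variables, and another on the column variables.
\end{itemize}

\subsection{The Dual-Rail Reduction \& MaxSAT Resolution}

Let $\fml{F}$ be a CNF formula with $N$ variables. The reduction of~\cite{imm}
replaces each variable $x$ by two \emph{rails} $x^+$ and $x^-$. The hard clauses
are the consistency clauses $(\neg x^+\lor\neg x^-)$, and the clauses of
$\fml{F}$ with each literal $x$ replaced by $\neg x^-$ and each literal $\neg x$
by $\neg x^+$. The soft clauses are all units $(x^+)$ and $(x^-)$. In
$\php(\fml{E})$, the hard clause of pigeon $i$ is
$\fml{L}_i=(\neg x^-_{i1}\lor\dots\lor\neg x^-_{im})$.

MaxSAT resolution~\cite{blm,lhg} is taken in its clausal form. Let
$A=a_1\lor\dots\lor a_r$ and $B=b_1\lor\dots\lor b_s$. The rule \emph{replaces}
$(x\lor A)$ and $(\neg x\lor B)$, in a multiset of clauses, by the resolvent
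$(A\lor B)$ and the clauses
\begin{align*}
&(x\lor A\lor b_1\lor\dots\lor b_{k-1}\lor\neg b_k), && 1\le k\le s,\\
&(\neg x\lor B\lor a_1\lor\dots\lor a_{k-1}\lor\neg a_k), && 1\le k\le r.
\end{align*}
Tautologies are dropped. The rule preserves the number of clauses falsified by
each assignment. It is also complete: if every assignment falsifies at least $k$
clauses of a multiset, then $k$ empty clauses can be derived from it~\cite{blm}.

\begin{definition}
A \emph{$w$-refutation} of $\fml{F}$ starts from $w$ copies of each soft clause.
Each step adds a copy of a hard clause or applies MaxSAT resolution. The final
multiset contains $wN+1$ empty clauses. The \emph{size} is the total number of
initial, added and derived clauses.
\end{definition}

The system of~\cite{imm} is the case $w=1$. Repeated soft clauses were introduced
in~\cite{bbimm18}. A step creates $O(N)$ clauses, so size and number of steps are
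polynomially related for all the concrete encodings considered below.

\subsection{Related Work}

Bonet et al.~\cite{bbimm18,bbimm21} define the multiple and weighted dual-rail
systems, and show that the weighted one simulates resolution. They also prove an
exponential lower bound for the parity principle, through a simulation by
constant depth Frege with pigeonhole axioms. Dual-rail MaxSAT resolution is
further simulated by a system equivalent to Sherali--Adams~\cite{lr,bl}. Lower
bounds obtained from these simulations do not distinguish one copy of the soft
clauses from two. We know of no earlier separation by the number of copies, and of
no earlier lower bound in terms of the size of the \amo{} encoding.

Dantchev, Ghani and Martin~\cite{dgm} prove that the binary pigeonhole principle
is hard for Sherali--Adams. That formula codes the hole of each pigeon in binary
and has no variables $x_{ij}$. It differs from the bitwise formula studied here,
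which becomes easy with polynomially many copies. The number of clauses needed
just to encode \amo{} is $2n+o(n)$ for propagation complete
encodings~\cite{chen,ksv}; see~\cite{kps} for recent progress.

Several ideas in the lower bound come from elsewhere. Filmus et al.~\cite{fmsv}
view a MaxSAT resolution proof as a sum of subcubes. Their bound for Tseitin
formulas, like the conical junta bound of~\cite{gjw}, compares averages of such a
sum over assignments with different numbers of defects. The functional $\Lambda$
below extends the usual Sherali--Adams valuation for the pigeonhole
principle~\cite{dmr} to clauses of every width. Its analysis uses the
monomer--dimer recurrence~\cite{hl}, a classical integral representation from the
theory of rook and matching polynomials (see~\cite{godsil}), and the following
inequality of Carlen, Lieb and Loss~\cite{cll}. If $\sigma$ is a uniform
permutation of $\{1,\dots,r\}$ and $g_1,\dots,g_r$ are real functions on this
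set, then
\begin{equation}\label{eq:cll}
\Bigl|\Ex_\sigma\prod_{j=1}^r g_j(\sigma(j))\Bigr|\le
\prod_{j=1}^r\Bigl(\frac1r\sum_{i=1}^r g_j(i)^2\Bigr)^{1/2}.
\end{equation}

\section{Overloading a Hole}\label{sec:overload}

Fix an encoding $\fml{E}$. For each pigeon $i$, choose a \emph{witness}
$\alpha_i$, that is, a model of $\fml{E}$ in which $x_i=1$.

\begin{definition}
Let $T$ be a nonempty set of pigeons. The \emph{state} $T$ is the following
assignment to the rails of one hole. For inputs, $x_i^+=[i\in T]$ and
$x_i^-=[i\notin T]$. For an auxiliary variable $y$,
\[
y^+=[\alpha_i(y)=1\text{ for all }i\in T],\qquad
y^-=[\alpha_i(y)=0\text{ for all }i\in T].
\]
The \emph{price} of $T$ is the number of auxiliary variables with $y^+=y^-=0$.
The set $T$ is \emph{admissible} if its state satisfies the hard clauses obtained
from $\fml{E}$.
\end{definition}

Every state satisfies the consistency clauses. Singletons are admissible and have
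price 0.

\begin{lemma}\label{lm:state}
(a) A rail that has the same value in all states $\{i\}$, $i\in T$, has that
value in state $T$.
(b) If no clause of $\fml{E}$ contains $\neg x_i$ and $\neg x_k$ for distinct
$i,k\in T$, then $T$ is admissible.
\end{lemma}
\begin{proof}
Assume $|T|\ge2$. For auxiliary rails, (a) is immediate. A rail of $x_k$ is
constant over the states $\{i\}$ only if $k\notin T$, and then it has the same
value in state $T$.

For (b), suppose that state $T$ falsifies a hard clause. All rails in this clause
have value 1, and at most one of them is of the form $x_i^+$ with $i\in T$. Take
this $i$, or any $i\in T$ if there is none. All rails in the clause then have
value 1 in state $\{i\}$ too. This is impossible, since $\{i\}$ is admissible.
\qed
\end{proof}

\begin{example}
In the bitwise encoding, four pigeons whose codes differ only in the last two bits
form an admissible set of price 2. Three additional pigeons thus enter the hole at
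cost 2. In the sequential counter, $t$ consecutive pigeons form an admissible set
of price $t-1$. In the pairwise encoding, only singletons are admissible.
\end{example}

A \emph{placement} $\rho$ puts every hole in an admissible state, and so assigns
all rails. A pigeon may be in several holes, or in none. Let $\price(\rho)$ be the
sum of the prices of its states. For a clause $C$, let
$f_C(\rho)=[\rho\text{ falsifies }C]$. In particular, $f_{\fml{L}_i}(\rho)=1$
exactly when pigeon $i$ is in no hole.

\begin{lemma}\label{lm:identity}
If $\php(\fml{E})$ has a $w$-refutation of size $S$, then there are a multiset
$\fml{R}$ of at most $S$ clauses, and integers $\nu_i\ge0$ with
$\sum_i\nu_i\le S$, such that every placement $\rho$ satisfies
\begin{equation}\label{eq:identity}
\sum_{C\in\fml{R}}f_C(\rho)=w\cdot\price(\rho)-1+\sum_{i}\nu_i f_{\fml{L}_i}(\rho).
\end{equation}
\end{lemma}
\begin{proof}
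Let $\fml{R}$ be the final multiset with $wN+1$ empty clauses removed, and let
$\nu_i$ count the added copies of $\fml{L}_i$. A placement falsifies
$w(N+\price(\rho))$ initial clauses, and satisfies all hard clauses other than the
$\fml{L}_i$. MaxSAT resolution preserves the number of falsified clauses. \qed
\end{proof}

\section{Long MaxSAT Proofs for PHP}\label{sec:lower}

In this section, $0<\lambda<1$ and $\gamma>0$ are constants. The encoding is
assumed to have $g\ge\gamma n/t$ pairwise disjoint admissible sets of size
$t\ge2$, called \emph{groups}, each of price at most $\lambda(t-1)/w$.

The plan is as follows. If $s$ groups are given one hole each, then all pigeons
can be placed with
\[
v_s=s(t-1)-1
\]
holes to spare, and the right side of~\eqref{eq:identity} is at most
$\lambda v_s$. On average, the left side will be bounded below, up to small
losses, by a polynomial $\sum_l B_l\binom{v_s}{l}$ with all $B_l\ge0$. The
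impossible case $s=0$ has $v_0=-1$, and there the right side is $-1$. Since
$\binom{-1}{l}=(-1)^l$, this forces $\sum_{l\ge1}B_l\ge1$, and the polynomial
then grows faster than $\lambda v_s$. Section~\ref{ssec:signed} gives a meaning to
the case $s=0$, and Section~\ref{ssec:compare} constructs the coefficients.

For a clause $C$, let $\chi_{ij}=1$ if state $\{i\}$ falsifies all literals of $C$
on the rails of hole $j$, and let $\chi_{ij}=0$ otherwise. Define
\[
q_j=\frac1n\sum_i\chi_{ij},\qquad \mu=\mu(C)=\sum_j(1-q_j).
\]
The quantity $\mu$ plays the role of the width of $C$.

\subsection{A Signed Average over Matchings}\label{ssec:signed}

A \emph{matching} $M$ is a set of pigeon--hole pairs in which no pigeon or hole is
repeated. Holes that do not occur in $M$ are \emph{vacant}. A matching defines a
random placement of price 0: each matched hole gets its pigeon, and each vacant
hole gets an independent, uniformly random pigeon. This placement falsifies $C$
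with probability
\[
\varphi_C(M)=\prod_{(i,j)\in M}\chi_{ij}\prod_{j\text{ vacant}}q_j .
\]
For a function $\varphi$ on matchings, define
\[
\Lambda(\varphi)=\sum_M(-1)^{m-|M|}\,\frac{(m-|M|)!}{m!}\,\varphi(M).
\]

\begin{lemma}\label{lm:lambda}
The functional $\Lambda$ has the following properties.
\begin{enumerate}
\item[(a)] If $M_0$ is a matching with $k$ pairs, and $D$ is a set of $l$ holes
vacant in $M_0$, then
$\Lambda([M\supseteq M_0,\ D\text{ vacant}])=(-1)^l\,l!/(m)_{k+l}$. In
particular, $\Lambda(1)=1$.
\item[(b)] $|\Lambda(\varphi_C)|\le n\,e^{-\mu(C)/2}$ for every clause $C$.
\item[(c)] If $I$ is a nonempty set of at most $m/100$ pigeons, then
\[
|\Lambda(\varphi_C\cdot[\text{no pigeon of $I$ is matched}])|\le3^{-m/2}.
\]
\item[(d)] $\Lambda(\varphi_{\fml{L}_i})=n^{-m}$ for every pigeon $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There are $z=m-k-l$ other holes and $z+l+1$ unmatched pigeons. The number of
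extensions of $M_0$ that leave $D$ and exactly $r$ other holes vacant is
$\binom zr(z+l+1)!/(l+r+1)!$. The required value is therefore
\[
(-1)^l\frac{(z+l+1)!}{m!}\sum_{r=0}^z\binom zr\frac{(-1)^r}{l+r+1}.
\]
The sum equals $\int_0^1\theta^l(1-\theta)^z\,d\theta=l!\,z!/(z+l+1)!$, which
gives (a).

(b) Expand
$\varphi_C(M)=\prod_j\bigl(q_j+\sum_i(\chi_{ij}-q_j)[(i,j)\in M]\bigr)$ and apply
(a) with $l=0$. With $\sigma$ a uniform injection from holes to pigeons, and $J$
ranging over sets of holes, this yields
\[
\Lambda(\varphi_C)=\sum_J\frac{(n)_{|J|}}{(m)_{|J|}}\;
\Ex_\sigma\prod_{j\in J}(\chi_{\sigma(j)j}-q_j)\prod_{j\notin J}q_j .
\]
Since $(n)_k/(m)_k=n/(n-k)=n\int_0^1(1-\theta)^{m-k}d\theta$, it follows that
\[
\Lambda(\varphi_C)=n\int_0^1\Ex_\sigma\prod_j(\chi_{\sigma(j)j}-\theta q_j)\,d\theta .
\]
The mean of $(\chi_{ij}-\theta q_j)^2$ over $i$ is
$q_j-(2\theta-\theta^2)q_j^2\le q_j$. Apply~\eqref{eq:cll} with $r=n$ and
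$g_n=1$. The integrand has absolute value at most
$\prod_j\sqrt{q_j}\le e^{-\mu/2}$.

(c) Fix $i_0\in I$, and let $\chi'_{ij}=\chi_{ij}[i\notin I]$. Only matchings that
avoid $i_0$ contribute. Each such $M$ extends to exactly $(m-|M|)!$ bijections
$\sigma$ from the holes to the pigeons other than $i_0$. Hence, for a uniform such
bijection,
\begin{equation}\label{eq:top}
\Lambda(\varphi_C\cdot[\text{no pigeon of $I$ is matched}])
=\Ex_\sigma\prod_j(\chi'_{\sigma(j)j}-q_j).
\end{equation}
Here $m\ge100$, so the mean of $(\chi'_{ij}-q_j)^2$ over $i\ne i_0$ is at most
$(n/4+|I|)/m\le1/3$. Apply~\eqref{eq:cll} with $r=m$.

(d) For $C=\fml{L}_i$ we have $\chi_{kj}=[k\ne i]$ and $q_j=m/n$, and $\varphi_C$
vanishes whenever $i$ is matched. Use~\eqref{eq:top}, which holds for all $m$, with
$I=\{i\}$. \qed
\end{proof}

\subsection{Comparison with Overloaded Placements}\label{ssec:compare}

For $1\le s\le g$, let $\Ex_s$ denote expectation over the following random
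placement. Choose $s$ distinct groups uniformly. These groups, and the pigeons
outside them, form $m-v_s$ \emph{objects}. Map the objects to the holes by a
uniform injection. Finally, give each of the $v_s$ vacant holes an independent,
uniformly random pigeon. Every pigeon is then in some hole, and the price is at
most $\lambda s(t-1)/w$.

The comparison of $\Ex_s$ with $\Lambda$ needs a standard estimate for matchings
with small weights of either sign.

\begin{lemma}\label{lm:dimer}
Let a finite graph have real edge weights $\omega_{uv}$, with
$\omega_v=\sum_u|\omega_{uv}|\le1/4$ for each vertex $v$. For a set $U$ of
vertices, let $\Phi(U)$ be the sum, over all matchings inside $U$ (including the
empty one), of the product of their edge weights. Then $\Phi(U)>0$, and
$|\Phi(U)/\Phi(U-v)-1|\le2\omega_v$ for all $v\in U$.
\end{lemma}
\begin{proof}
Use induction on $|U|$, starting from $\Phi(\emptyset)=1$. We have
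\[
\Phi(U)=\Phi(U-v)+\sum_{u\in U-v}\omega_{uv}\Phi(U-v-u).
\]
By induction, $0<\Phi(U-v-u)\le2\Phi(U-v)$. Both claims follow. \qed
\end{proof}

\begin{lemma}\label{lm:compare}
For every $0<\kappa<1$ there is $\delta>0$, depending only on $\kappa$ and
$\gamma$, with the following property. Let $h=400\delta m/t$. For every clause $C$
with $\mu(C)\le\delta m/t$, there are numbers $B_l(C)\ge0$, for the integers
$0\le l\le h$, such that
\begin{align}
\Bigl|\Lambda(\varphi_C)-\sum_l(-1)^lB_l(C)\Bigr|&\le2e^{-0.07m},\label{eq:zero}\\
\kappa^s\sum_l\binom{v_s}{l}B_l(C)&\le\Ex_s f_C+e^{-0.07m}
\qquad(1\le s\le5h).\label{eq:real}
\end{align}
\end{lemma}
\begin{proof}
Choose $\delta$ so small that $2000\delta\le\min(1/100,\gamma/2)$ and
\begin{equation}\label{eq:delta}
(1-8\sqrt\delta)\Bigl(1-\frac{6\sqrt\delta+800\delta}{\gamma}\Bigr)\ge\kappa .
\end{equation}
In particular, $5h\le m/100$ and $5h\le g/2$.

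\smallskip\noindent\emph{Step 1: patterns.}
Let $d_i$ and $d'_j$ count the zeros of the matrix $\chi$ in row $i$ and in column
$j$. Then $\sum_id_i=\sum_jd'_j=n\mu$. Call a pigeon or hole \emph{heavy} if its
count exceeds $m/100$, and \emph{light} otherwise. The number of heavy pigeons and
holes together is at most $200n\mu/m\le h$.

A \emph{pattern} is a matching $\pi$ that matches every heavy pigeon, and in which
each pair has a heavy member. Let $k=|\pi|$, let $D_\pi$ be the set of heavy holes
vacant in $\pi$, and let $l=|D_\pi|$. Then $k+l\le h$. Let $O_\pi$ be the set of
pigeons not matched by $\pi$; all of them are light. Let $H_\pi$ be the set of
light holes vacant in $\pi$, and let $z=|H_\pi|=m-k-l\ge0.99m$. The numbers
$k,l,z$ always refer to the pattern under consideration. We have
\begin{equation}\label{eq:count}
\sum_\pi\frac{l!}{(m)_{k+l}}\le\sum_\pi\frac{h^l}{(m-h)^{k+l}}\le2^h .
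\end{equation}
To see the last inequality, build $\pi$ by visiting the heavy pigeons and holes in
a fixed order, skipping those already matched. Each visit selects one of at most
$n$ partners, with factor $1/(m-h)$, or leaves a hole vacant, with factor
$h/(m-h)$. If there is any visit, then $h\ge1$ and $m\ge500$, so the factors at a
visit sum to at most $(n+h)/(m-h)\le2$.

\smallskip\noindent\emph{Step 2: weights on the light part.}
For a group $T$, let $\chi_{Tj}=\prod_{i\in T}\chi_{ij}$. For a pigeon or group
$o$, and a light hole $j$, let $\beta_{oj}=\chi_{oj}/q_j-1$. Since $q_j\ge0.99$,
this number is either $-1$ or lies in $[0,2(1-q_j)]$. Put $r_i=d_i+2\mu$ and
$r_T=\sum_{i\in T}r_i$. Then
\[
\sum_{j\text{ light}}|\beta_{oj}|\le r_o,\qquad
\sum_{i=1}^n|\beta_{ij}|=2d'_j\le\frac m{50}\quad(j\text{ light}).
\]
Call a group $T$ \emph{good} for $\pi$ if $T\subseteq O_\pi$ and
$r_T\le\sqrt\delta\,m$. The groups are disjoint and $\sum_ir_i=3n\mu$, so at most
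$h+3\sqrt\delta\,n/t\le(400\delta+3\sqrt\delta)g/\gamma$ groups are not good.
When $s\le g/2$ groups are drawn one at a time, at least $g/2$ are available for
each draw. Hence
\begin{equation}\label{eq:good}
\Pr(\text{all $s$ groups are good for }\pi)\ge
\Bigl(1-\frac{6\sqrt\delta+800\delta}{\gamma}\Bigr)^s .
\end{equation}

Let $O$ consist of pigeons from $O_\pi$ and at most $5h$ good groups. On
$O\times H_\pi$, each row and each column of $\beta$ has absolute sum at most
$m/20$. For a matching $M'$ between $O$ and $H_\pi$, let $\beta^{M'}$ be the
product of its entries. Summing over all such $M'$, define
\[
Z_\pi(O)=\sum_{M'}\frac{\beta^{M'}}{(z)_{|M'|}},\qquad
\Phi_y(O)=\sum_{M'}\frac{\beta^{M'}}{y^{|M'|}} .
\]
The formula $\int_0^\infty y^re^{-y}dy=r!$ gives
\[
Z_\pi(O)=\int_0^\infty\Phi_y(O)\,\frac{y^ze^{-y}}{z!}\,dy .
\]
Let $Z^*_\pi(O)$ be the same integral over $y\ge m/2$. The column sums give
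$|\Phi_y(O)|\le(1+m/(20y))^z$. Using $u^z/z!\le2^{-z}e^{2u}$ for $u\ge0$, we get
\begin{equation}\label{eq:tail}
|Z_\pi(O)-Z^*_\pi(O)|\le\int_0^{m/2}\frac{(y+m/20)^z}{z!}e^{-y}dy
\le2^{-z}e^{0.6m}\le e^{-0.08m}.
\end{equation}

For $y\ge m/2$, Lemma~\ref{lm:dimer} applies to the weights $\beta_{oj}/y$. All
vertex sums are at most $1/10$, and $\omega_o\le2r_o/m$. Thus $\Phi_y(O)>0$.
Moreover, removing a pigeon $i$ multiplies $\Phi_y$ by at least $1-4r_i/m$, and
adding a good group $T$ multiplies it by at least $1-4r_T/m$. Replacing the
pigeons of $T$ by the single object $T$ therefore multiplies it by at least
$1-8r_T/m\ge1-8\sqrt\delta$. Let $\tau$ be a set of $s\le5h$ good groups, and
obtain $O_{\pi,\tau}$ from $O_\pi$ by making this replacement for each of them.
Integrating over $y\ge m/2$ gives
\begin{equation}\label{eq:ratio}
Z^*_\pi(O_{\pi,\tau})\ge(1-8\sqrt\delta)^sZ^*_\pi(O_\pi)>0 .
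\end{equation}
The coefficients can now be defined:
\[
B_l(C)=\sum_{\pi:\,|D_\pi|=l}\frac{l!}{(m)_{k+l}}\,\varphi_C(\pi)\,Z^*_\pi(O_\pi).
\]

\smallskip\noindent\emph{Step 3: proof of~\eqref{eq:zero}.}
By inclusion--exclusion and Lemma~\ref{lm:lambda}(c), discarding the matchings that
miss a heavy pigeon changes $\Lambda(\varphi_C)$ by at most $2^h3^{-m/2}$. For each
remaining matching $M$, there is exactly one pattern $\pi$ such that
$M\supseteq\pi$ and $D_\pi$ is vacant in $M$. It consists of the pairs of $M$ with
a heavy member. For this pattern,
\begin{equation}\label{eq:expand}
\varphi_C(M)=\varphi_C(\pi)\prod_{(o,j)\in M\setminus\pi}(1+\beta_{oj})
=\varphi_C(\pi)\sum_{M'\subseteq M\setminus\pi}\beta^{M'} .
\end{equation}
Apply Lemma~\ref{lm:lambda}(a) to $\pi\cup M'$ and $D_\pi$, and note that
$(m)_{k+l+|M'|}=(m)_{k+l}(z)_{|M'|}$. The matchings with pattern $\pi$ contribute
exactly
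\[
(-1)^l\frac{l!}{(m)_{k+l}}\,\varphi_C(\pi)\,Z_\pi(O_\pi).
\]
Since $0\le\varphi_C(\pi)\le1$, inequalities~\eqref{eq:count} and~\eqref{eq:tail}
bound the total error by $2^h(3^{-m/2}+e^{-0.08m})\le2e^{-0.07m}$.

\smallskip\noindent\emph{Step 4: proof of~\eqref{eq:real}.}
Condition on the set $\tau$ of chosen groups, and view the random injection as a
matching $M$ between objects and holes. Extend $\varphi_C$ to such matchings by
using the entries $\chi_{Tj}$. By Lemma~\ref{lm:state}(a), the probability that $C$
is falsified, given $M$, is at least $\varphi_C(M)$.

Consider the patterns $\pi$ for which all groups in $\tau$ are good. The events
``$M\supseteq\pi$ and $D_\pi$ is vacant'' are disjoint, and have probabilities
$(v_s)_l/(m)_{k+l}$. Given one of them of positive probability, the rest of $M$ is
a uniform injection of $O_{\pi,\tau}$ into $H_\pi$. It contains a given $M'$ with
probability $1/(z)_{|M'|}$. By~\eqref{eq:expand},
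\[
\Ex_s(f_C\mid\tau)\ge\sum_{\pi:\ \tau\text{ good for }\pi}
\frac{(v_s)_l}{(m)_{k+l}}\,\varphi_C(\pi)\,Z_\pi(O_{\pi,\tau}).
\]
The probabilities in this sum add up to at most 1. By~\eqref{eq:tail}, replacing
$Z_\pi$ with $Z_\pi^*$ therefore changes it by at most $e^{-0.08m}$. Now
apply~\eqref{eq:ratio}, average over $\tau$, and use~\eqref{eq:good}
and~\eqref{eq:delta}. Since $(v_s)_l=\binom{v_s}{l}l!$, this
gives~\eqref{eq:real}. \qed
\end{proof}

\subsection{An Exponential Bound on MaxSAT Resolution}

\begin{theorem}\label{thm:main}
For all $0<\lambda<1$ and $\gamma>0$ there is $\varepsilon>0$ such that the
following holds for all $m,w\ge1$ and $t\ge2$. Let $\fml{E}$ be an encoding that,
for some choice of witnesses, has at least $\gamma n/t$ pairwise disjoint
admissible sets of size $t$, each of price at most $\lambda(t-1)/w$. Then every
$w$-refutation of $\php(\fml{E})$ has size at least
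$(\varepsilon/m)\,e^{\varepsilon m/t}$.
\end{theorem}
\begin{proof}
Let $\eta=(1-\lambda)/5$. Choose an integer $l_0\ge1$ with
$\sum_{l>l_0}4l2^{-l}\le\eta$, and let $s_0=l_0+2$. Choose $\kappa<1$ with
$\kappa^5\ge1/2$ and $\kappa^{-s_0}\le1+\eta$. Take $\delta$ and $h$ from
Lemma~\ref{lm:compare}. If $5h<s_0$, then $m/t$ is bounded by a constant, and the
claim is trivial for small $\varepsilon$. So assume $5h\ge s_0$.

Let $\xi=4n\,e^{-\delta m/(2t)}$, so that
$\xi\ge n^{-m}+n\,e^{-\delta m/(2t)}+2e^{-0.07m}$. It suffices to show that no
$w$-refutation has size $S\le\eta/\xi$. Suppose that one does, and take $\fml{R}$
from Lemma~\ref{lm:identity}. Let $B_l$ be the sum of $B_l(C)$ over the clauses
$C\in\fml{R}$ with $\mu(C)\le\delta m/t$.

First, average~\eqref{eq:identity} over the random placement defined by a matching,
and apply $\Lambda$. These placements have price 0, so parts (a) and (d) of
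Lemma~\ref{lm:lambda} give $\sum_{C\in\fml{R}}\Lambda(\varphi_C)\le-1+Sn^{-m}$.
Use Lemma~\ref{lm:lambda}(b) for the clauses with $\mu(C)>\delta m/t$,
and~\eqref{eq:zero} for the others. This gives $\sum_l(-1)^lB_l\le-1+S\xi$, and
therefore
\begin{equation}\label{eq:mass}
\sum_{l\ge1}B_l\ge1-\eta .
\end{equation}

Next, apply $\Ex_s$ to~\eqref{eq:identity}, for $2\le s\le5h$. No $\fml{L}_i$ is
falsified, so the right side is at most $\lambda s(t-1)-1\le\lambda v_s$. All terms
on the left are nonnegative and $v_s\ge1$. Hence~\eqref{eq:real} gives
\begin{equation}\label{eq:upper}
\kappa^s\sum_l\binom{v_s}{l}B_l\le\lambda v_s+\eta\le(\lambda+\eta)v_s .
\end{equation}
For $s=s_0$ we have $v_s>l_0$, and so $\binom{v_s}{l}\ge v_s$ for
$1\le l\le l_0$. Thus
\[
\sum_{1\le l\le l_0}B_l\le(1+\eta)(\lambda+\eta)\le\lambda+2\eta .
\]
For $l_0<l\le h$, take $s=5l$. Then $v_s\ge4l$, so
$\binom{v_s}{l}\ge(v_s/l)^l\ge(v_s/l)4^{l-1}$. Also $\kappa^s\ge2^{-l}$.
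Hence~\eqref{eq:upper} gives $B_l\le4l2^{-l}$. Altogether,
$\sum_{l\ge1}B_l\le\lambda+3\eta=1-2\eta$, which contradicts~\eqref{eq:mass}. \qed
\end{proof}

The proof uses the refutation only through~\eqref{eq:identity}. The bound therefore
survives the addition of any rule on clauses over the rails that preserves the
number of falsified clauses, such as the split rule of~\cite{lr}.

\section{Easy and Hard Encodings}\label{sec:encodings}

\subsection{A Polynomial Bound for Chain Encodings}\label{ssec:chain}

The next lemma is the derivation given in~\cite{imm} for the pairwise encoding.

\begin{lemma}\label{lm:clique}
From the units $(u_1),\dots,(u_r)$ and one copy of each clause
$(\neg u_i\lor\neg u_k)$, $i<k$, one can derive $r-1$ empty clauses together with
$(u_1\lor\dots\lor u_r)$, in $O(r^2)$ steps.
\end{lemma}
\begin{proof}
Suppose that $(u_1\lor\dots\lor u_k)$ is available. Resolving it with
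$(\neg u_1\lor\neg u_{k+1})$ produces both $(u_1\lor\dots\lor u_{k+1})$ and
$(u_2\lor\dots\lor u_k\lor\neg u_{k+1})$. Keep the former. Resolve the latter with
$(\neg u_i\lor\neg u_{k+1})$ for $i=2,\dots,k$, and then with $(u_{k+1})$, to get
an empty clause. Repeat this for $k=1,\dots,r-1$. \qed
\end{proof}

The case $r=2$ turns a copy of $(x^+)$ and a copy of $(x^-)$ into an empty clause
and $(x^+\lor x^-)$. This will be called \emph{cancelling} a copy of $x$. In
particular, a $w$-refutation gives a $(w+1)$-refutation with $O(N)$ more steps.

The upper bounds use a sequential counter over blocks of inputs, in the spirit of
the commander encoding~\cite{kk}. Split the pigeons into nonempty blocks
$K_1,\dots,K_p$, and take \emph{chain variables} $y_1,\dots,y_{p-1}$. Whenever the
indices are in range, include the clauses
\[
(\neg x_i\lor y_r),\qquad(\neg x_i\lor\neg y_{r-1}),\qquad(\neg y_{r-1}\lor y_r)
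\qquad\text{for }i\in K_r .
\]
These clauses can be satisfied exactly when all true inputs lie in one block. A
\emph{chain encoding} adds an encoding of \amo{} inside each block.

In one hole, let $V_r=\{x_i^+:i\in K_r\}\cup\{y^+_{r-1},y^-_r\}$, omitting rails
that do not exist. These sets are disjoint. The hard clauses forbid any two rails
of $V_r$ from both being true, except possibly when both belong to inputs. Also,
$\sum_r(|V_r|-1)=m+p-1$. Let $N_0=m(n+p-1)$ be the number of input and chain
variables in all holes. Then
\begin{equation}\label{eq:total}
n+m\sum_r(|V_r|-1)=N_0+1 .
\end{equation}

\begin{proposition}\label{prop:chain}
If $\fml{E}$ is a chain encoding with pairwise encoded blocks, then
$\php(\fml{E})$ has a $1$-refutation with $O(m^3)$ steps. This includes the
sequential counter.
\end{proposition}
\begin{proof}
Resolving $\fml{L}_i$ with $(x^-_{i1}),\dots,(x^-_{im})$ gives one empty clause for
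each of the $n$ pigeons. Lemma~\ref{lm:clique} gives $|V_r|-1$ more for each block
of each hole. No soft clause is used twice. By~\eqref{eq:total}, the total is
$N_0+1=N+1$. \qed
\end{proof}

\subsection{Trading Clauses for Variables}

\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $\varepsilon>0$ such that the following hold for
$0\le a\le m$.
\begin{enumerate}
\item[(a)] Let $\fml{E}$ be any encoding with $c$ clauses and at most $a$ auxiliary
variables. If $(a+1)(c+n)\le n^2/16$, then every $1$-refutation of $\php(\fml{E})$
has size at least $(\varepsilon/m)\,e^{\varepsilon m/(a+1)}$.
\item[(b)] There is an encoding $\fml{E}$ with $a$ auxiliary variables and at most
$4n^2/(a+1)$ clauses for which $\php(\fml{E})$ has a $1$-refutation of polynomial
size.
\end{enumerate}
Hence, among encodings with at most $a=o(m/\log m)$ auxiliary variables, the least
number of clauses that permits polynomial size $1$-refutations is
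$\Theta(m^2/(a+1))$.
\end{theorem}
\begin{proof}
(a) Choose arbitrary witnesses. Build a graph on the pigeons: for each clause with
at least two negated inputs, select two of them, $\neg x_i$ and $\neg x_k$, and add
the edge $\{i,k\}$. There are at most $c$ edges.

Every nonempty independent set $T$ is admissible. Indeed, a clause that contributed
an edge contains some $\neg x_k$ with $k\notin T$, so state $T$ satisfies its hard
version. The other clauses have at most one negated input, and the proof of
Lemma~\ref{lm:state}(b) applies to each of them.

By Tur\'an's theorem, any $r\ge n/2$ vertices contain an independent set of size at
least
\[
\frac{r^2}{2c+r}\ge\frac{n^2}{8c+2n}\ge2(a+1).
\]
Put $t=2(a+1)$, and remove independent sets of size $t$ until fewer than $n/2$
pigeons remain. This gives at least $n/(2t)$ disjoint admissible sets. Each has
price at most $a\le(t-1)/2$. Apply Theorem~\ref{thm:main} with
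$\lambda=\gamma=1/2$.

(b) Use Proposition~\ref{prop:chain} with $a+1$ blocks of size at most
$\lceil n/(a+1)\rceil$. The number of clauses is at most
$n^2/(2(a+1))+3n\le4n^2/(a+1)$.

Finally, if $a=o(m/\log m)$, then the bound in (a) is superpolynomial, and
$n=o(n^2/(a+1))$. \qed
\end{proof}

\subsection{The Bitwise and Product Encodings}

Specific encodings can have much smaller groups than the general argument finds.

\begin{theorem}\label{thm:concrete}
(a) For the bitwise encoding, $1$-refutations require size $2^{\Omega(m)}$, and
$w$-refutations require superpolynomial size whenever $w=o(m/\log^2m)$. There are
$n^2$-refutations of polynomial size.
(b) For the product encoding, with row and column constraints encoded pairwise or
by sequential counters, $1$-refutations require size $2^{\Omega(m)}$.
\end{theorem}
\begin{proof}
No clause of these encodings has two negated inputs, so all nonempty sets are
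admissible.

(a) Let $b\ge1$ be least with $2^b-1\ge3wb/2$, and let $t=2^b=O(w\log(2w))$. Group
the pigeons by all but the last $b$ bits of their codes. If $t\le n$, there are
$\lfloor n/t\rfloor\ge n/(2t)$ full groups, each of price $b$. Apply
Theorem~\ref{thm:main} with $\lambda=2/3$ and $\gamma=1/2$. For $w=1$ we have
$t=4$, and for $w=o(m/\log^2m)$ we have $t=o(m/\log m)$.

For $w=n^2$, cancel all copies of every bit $z$, which leaves $n^2$ copies of
$(z^+\lor z^-)$. In each hole, and for each pair $i<k$, pick a bit $z$ on which the
two codes differ. Resolving one copy of $(z^+\lor z^-)$ with two hard clauses gives
$(\neg x_i^+\lor\neg x_k^+)$. The derivation of Proposition~\ref{prop:chain} with a
single block uses each such clause once, and yields $mn+1$ empty clauses.
Cancelling the other $w-1$ copies of each input brings the total to $wN+1$.

(b) Tile the grid with $5\times5$ squares. The full squares cover $n-O(\sqrt n)$
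pigeons. Let $\alpha_i$ make only the row and column variables of $i$ true. In a
sequential counter over the rows, it must then set
$y_r=[r\ge\text{row of }i]$, and likewise for the columns. Within a square, the
witnesses disagree on 5 row variables, 5 column variables, and at most $4+4$
counter variables. The price is at most $18=\frac34(25-1)$. Apply
Theorem~\ref{thm:main} with $t=25$ and $\lambda=3/4$. \qed
\end{proof}

\subsection{A Hierarchy in the Number of Copies}

\begin{theorem}\label{thm:hierarchy}
For every fixed $w\ge1$, there are encodings $\fml{E}$ with $O(m)$ binary clauses
such that every $w$-refutation of $\php(\fml{E})$ has size $2^{\Omega(m)}$, while
some $(w+1)$-refutation has $O(m^2)$ steps.
\end{theorem}
\begin{proof}
Let $b\ge1$ be least with $2^b-1>wb$, and let $t=wb+2\le2^b$. Take a chain encoding
with blocks of size $t$, except that the last block may be smaller. Give each block
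its own $b$ bits, give its inputs distinct $b$-bit codes, and add the clauses of
the bitwise encoding for these codes.

For the lower bound, let $i\in K_r$. The witness $\alpha_i$ sets $y_k=[k\ge r]$,
sets the bits of $K_r$ to the code of $i$, and sets all other bits to 0. By
Lemma~\ref{lm:state}(b), each full block is admissible. Its price is at most
$b=\lambda(t-1)/w$, where $\lambda=wb/(wb+1)<1$. Theorem~\ref{thm:main} gives the
bound $2^{\Omega(m)}$.

For the upper bound, consider one block $K_r$ of one hole. Take one copy of the
soft clause of each rail in $V_r$, and all $w+1$ copies of the $2b$ soft clauses of
the bits. We claim that an assignment satisfying the hard clauses on these rails
falsifies at least
\[
k_r=|V_r|-1+(w+1)b
\]
of these soft clauses. Suppose that $u$ bits have both rails false. The bits then
account for $(w+1)(b+u)$ falsified clauses. If two or more rails of $V_r$ are true,
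then all of them belong to inputs whose codes agree on the other $b-u$ bits. In
every case, at most $\min(2^u,t)$ rails of $V_r$ are true. For $u<b$ we have
$2^u\le1+wu$, and for $u=b$ we have $t\le1+(w+1)b$. So at least
$|V_r|-1-(w+1)u$ rails of $V_r$ are false, which proves the claim.

Add $k_r$ copies of each hard clause on these rails. Now every assignment falsifies
at least $k_r$ clauses. By completeness, $k_r$ empty clauses can be derived, in a
number of steps that depends only on $w$.

Do this for every block of every hole, and derive one empty clause from each
$\fml{L}_i$ as before. By~\eqref{eq:total}, this gives $N_0+1+(w+1)(N-N_0)$ empty
clauses, since $N-N_0$ is the number of bits. There remain $w$ unused copies of
both soft clauses of each input and chain variable. Cancelling them gives $wN_0$
more empty clauses. The total is $(w+1)N+1$, reached in $O(m^2)$ steps. \qed
\end{proof}

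\section{Conclusions \& Research Directions}\label{sec:conc}

The short dual-rail MaxSAT resolution proofs of the pigeonhole principle depend on
the encoding of \amo{}. They are lost when many disjoint small groups of pigeons
can share a hole at an average cost, per additional pigeon, bounded below 1. For
$a=o(m/\log m)$ auxiliary variables, this determines the necessary number of
clauses up to a constant factor. It also shows that repeating the soft clauses,
which only rescales the objective function, can shorten proofs exponentially.

Several questions remain. Theorem~\ref{thm:tradeoff} gives no superpolynomial bound
once $a=\Omega(m/\log m)$. The lower bound fills vacant holes with duplicate
pigeons, so it does not cover formulas that also restrict each pigeon to one hole.
Finally, core-guided algorithms introduce new variables, and
Lemma~\ref{lm:identity} does not apply to them. It would be interesting to know
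whether they obey a similar trade-off.

\end{document}
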